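\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\begin{document}

\title{Isospectral Lattices with Different Gaps to Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two lattice sequences with exactly the same distance spectrum are shown to have different block-error thresholds under maximum-likelihood decoding over the AWGN channel. One achieves the Poltyrev capacity. The other tolerates only $27/32$ of that noise variance, a gap of about $0.74$ dB. Hence no bound computed from the distance spectrum, including that of Domb and Feder, can be refined into an exact measure of the gap to capacity of all lattice sequences. For every fixed $g$, a gap of order $g^{-2}$ remains possible when the lattices also have equally many $g$-tuples of vectors with each Gram matrix. The existence proofs are probabilistic, and the two lattices in dimension $n$ differ only in a direct summand of dimension $o(n)$.
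\end{abstract}

\section{Introduction}
Poltyrev \cite{Pol} determined how much Additive White Gaussian Noise (AWGN) a lattice of given density can tolerate. Normalize an $n$-dimensional lattice to have determinant $(2\pi e)^{n/2}$. Some lattice sequences then have vanishing Maximum Likelihood (ML) error probability at every noise variance $\sigma^2<1$, and none does at any $\sigma^2>1$. Sequences of the first kind are said to achieve capacity.

The usual tool for examining a given lattice is its distance spectrum, the number of its vectors of each length. The union bound and the sphere bound of Herzberg and Poltyrev \cite{HP} depend on nothing else. The same is true of the bound of Domb and Feder \cite{DF}, a lattice counterpart of the Shulman--Feder bound \cite{SF}. Domb and Feder extract from the spectrum a number $\nu[n]$ that bounds the gap to capacity from above, so that $\nu[n]\to0$ suffices for achieving capacity. We ask how far this approach can be improved. Could a better use of the spectrum give the exact gap, or a condition for achieving capacity that is both necessary and sufficient?

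The spectrum does determine the noise threshold up to a factor of $4$ in variance, by inequalities of Chung, Dadush, Liu and Peikert \cite{CDLP}. It does not determine the lattice: isospectral pairs were given by Milnor \cite{Mil} and by Conway and Sloane \cite{CS}, among others (see the survey \cite{NRR}). A fixed pair does not separate thresholds, however, since the threshold of a long direct sum of copies of one lattice is governed by its minimum distance. For binary codes, recent work relates weight distributions to performance over different channels \cite{KH}, and an example in \cite{Bha} shows that the Bhattacharyya guarantee for codes achieving erasure capacity is sharp. These statements compare channels rather than codes with equal spectra. We know of no earlier isospectral lattice sequences with different thresholds.

Our main result gives two sequences whose spectra are identical at every distance, in every sufficiently large dimension. The first achieves capacity. The block error probability of the second tends to $0$ for $\sigma^2\le27/32$ and to $1$ for $\sigma^2>27/32$. Every spectrum-based upper bound therefore loses at least $10\log_{10}(32/27)\approx0.74$ dB on the first sequence. A second result shows that counting pairs, triples or $g$-tuples of vectors by their Gram matrices does not remove the obstruction, although the loss we prove decreases as $g^{-2}$. Both results concern block-error thresholds rather than error exponents, and we do not claim that the constants are optimal.

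Sections II and III construct the isospectral pairs. Section IV collects general bounds on ML decoding, and section V applies them to the pairs. Section VI draws the conclusions about the gap to capacity.

\section{Isospectral Switching}
All lattices have full rank, direct sums are orthogonal, and logarithms are natural unless a base is shown. The \emph{spectrum of order $g$} of $\Lambda$ lists, for each $g\times g$ matrix $G$, the number of tuples in $\Lambda^g$ with Gram matrix $G$. These are the coefficients of the Siegel theta series of degree $g$. Order $1$ is the distance spectrum, and lattices sharing it are \emph{isospectral}. The spectrum of order $g$ determines those of lower order, the dimension and the determinant. The spectrum of a direct sum is determined by those of its summands.

Fix a lattice $L\subset\R^d$ and a prime $q$. A vector $x\in(\R^d)^K$ consists of $K$ \emph{blocks} in $\R^d$, and $S(x)\in\R^d$ denotes their sum. Let
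\[
T=\{t\in\F_{q^2}:t^{q+1}=1\},
\]
a multiplicative group of order $q+1$. Take a sublattice $M\subseteq L^K$ and an additive homomorphism $v:L\to\F_{q^2}$. For $x\in M^T$, with \emph{components} $x_t\in M$, put
\[
\xi_0(x)=\sum_{t\in T}v(S(x_t)),\qquad \xi_1(x)=\sum_{t\in T}t\,v(S(x_t)),
\]
and define
\begin{equation}\label{eq:AB}
\mathcal A(M,v)=\{x\in M^T:\xi_1=\xi_0\},\qquad
\mathcal B(M,v)=\{x\in M^T:\xi_1=\xi_0^q\}.
\end{equation}
Both are lattices, because $\xi\mapsto\xi^q$ is additive. The following lemma matches them by an isometry that depends on the vector, in the spirit of Sunada's method \cite{Sun} and of \cite{CS}.

\begin{lem}\label{lem:switch}
There is a bijection from $\mathcal A(M,v)$ to $\mathcal B(M,v)$ that preserves the norm and the block sum $S$.
\end{lem}
\begin{proof}
For $c\in T$, the shift $(\tau_cx)_t=x_{t/c}$ preserves the norm, $S$ and $\xi_0$, and multiplies $\xi_1$ by $c$. Let $c(x)=\xi_0(x)^{q-1}\in T$ if $\xi_0(x)\ne0$, and $c(x)=1$ otherwise. Since shifts do not change $c(x)$, the map $x\mapsto\tau_{c(x)}x$ is a bijection of $M^T$. Finally, $\xi_1(x)=\xi_0(x)$ holds if and only if $c(x)\xi_1(x)=\xi_0(x)^q$.
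\end{proof}

Higher orders require a different switch. Let $\ell=g+1$. For a matrix $P\in\F_q^{\ell\times\ell}$ of corank $j$, put
\[
\omega(P)=\omega_j=\prod_{i=1}^{j}(1-q^i),
\]
which has sign $(-1)^j$. Let $\mathcal P_+$ list the matrices of even corank and $\mathcal P_-$ those of odd corank, each $P$ being repeated $|\omega(P)|$ times. A similar division by the parity of the rank underlies Wood's counterexamples to the MacWilliams extension property \cite{Wood}. For a list $\mathcal P=(P_1,\dots,P_K)$ and a homomorphism $v:L\to\F_q^\ell$, define
\[
\Lambda(\mathcal P,v)=\Big\{x\in L^K:\sum_{t=1}^K P_t\,v(x_t)=0\Big\}.
\]

\begin{lem}\label{lem:order}
The lists $\mathcal P_\pm$ have the same length, and the lattices $\Lambda(\mathcal P_\pm,v)$ have the same spectrum of order $g$.
\end{lem}
\begin{proof}
Fix the first $\ell-1$ rows of $P$, and let their rank be $\ell-1-j$. The corank of $P$ is $j+1$ if the last row lies in their span, and $j$ otherwise. The sum of $\omega(P)$ over the last row is therefore
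\[
q^{\ell-1-j}\omega_{j+1}+(q^\ell-q^{\ell-1-j})\omega_j=0.
\]
Every $Y\in\F_q^{g\times\ell}$ has rank below $\ell$. So there is an invertible $R$ such that $YP$ depends only on the first $\ell-1$ rows of $RP$. As $\omega(RP)=\omega(P)$, the function $\omega$ sums to zero on every fiber of $P\mapsto YP$. Thus the two lists give the same multiset $\{YP_t\}$ for every $Y$. In particular they have the same length $K$.

For $X\in(L^K)^g$, let $v(X_t)\in\F_q^{\ell\times g}$ have as columns the values of $v$ on the $t$-th blocks of the $g$ vectors. Let $\psi$ be a nontrivial additive character of $\F_q$. The number of tuples in $\Lambda(\mathcal P,v)^g$ with Gram matrix $G$ is
\[
q^{-g\ell}\sum_{Y\in\F_q^{g\times\ell}}\ \sum_{\substack{X\in(L^K)^g\\ \mathrm{Gram}(X)=G}}
\psi\Big(\sum_{t=1}^K\operatorname{tr}\big(YP_t\,v(X_t)\big)\Big).
\]
Permuting the blocks preserves Gram matrices, so the inner sum depends only on the multiset $\{YP_t\}$.
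\end{proof}

\section{Construction of the Isospectral Pair}
For the main result we iterate the first switch. Given homomorphisms $v_1,\dots,v_r:L\to\F_{q^2}$, set
\[
A_0=B_0=L,\qquad A_i=\mathcal A(A_{i-1},v_i),\qquad B_i=\mathcal B(B_{i-1},v_i).
\]
Both $A_i$ and $B_i$ are sublattices of $L^{T^i}$.

\begin{lem}\label{lem:pair}
The lattices $A_r$ and $B_r$ are isospectral. Moreover, $B_r$ contains a direct sum of $(q+1)^r$ sublattices of $L$, one in each block, each of index at most $q^r$.
\end{lem}
\begin{proof}
Suppose that a bijection $A_{i-1}\to B_{i-1}$ preserves the norm and $S$. Applied to each component, it gives such a bijection $A_i\to\mathcal A(B_{i-1},v_i)$. Lemma~\ref{lem:switch} continues it to $B_i$. The first claim follows by induction.

Consider a vector whose only nonzero block is $y\in L$, at position $(t_1,\dots,t_r)$. It lies in $B_r$ exactly when $t_iv_i(y)=v_i(y)^q$ for all $i$. The map $\xi\mapsto\xi^{q-1}$ from $\F_{q^2}^*$ onto $T$ is $(q-1)$-to-one. Hence the solutions of $t_i\xi=\xi^q$ form an additive subgroup of $\F_{q^2}$ of index $q$, and the admissible $y$ form a sublattice of index at most $q^r$.
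\end{proof}

By contrast, $A_r$ contains all of $L$ in the single block at $(1,\dots,1)$. This explains the difference in performance. Pairwise errors within one block overlap heavily, since the same unusually long noise vector causes many of them. In $B_r$ the same vectors are scattered over many blocks with independent noise, and the union bound becomes tight. The main work is to show that the other vectors of $A_r$ do no harm.

\section{General ML Decoding Bounds}
Let $Z$ have independent $\mathcal N(0,\sigma^2)$ coordinates. For a countable set $U$ of nonzero vectors, put
\[
p(U,\sigma^2)=\Pr\big(\langle Z,x\rangle\ge\norm{x}^2/2\text{ for some }x\in U\big).
\]
The ML block error probability is $P_e(\Lambda,\sigma^2)=p(\Lambda\setminus\{0\},\sigma^2)$. It is nondecreasing in $\sigma^2$ and does not increase on passing to a sublattice, and $1-P_e$ is multiplicative over direct sums. The union bound reads
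\begin{equation}\label{eq:union}
P_e(\Lambda,\sigma^2)\le\mathrm{UB}(\Lambda,\sigma^2):=\sum_{x\in\Lambda\setminus\{0\}}e^{-\norm{x}^2/(8\sigma^2)}.
\end{equation}
The three lemmas below are forms of standard tools. The first is a bound of Gallager and Duman--Salehi type \cite{DS}. It uses information that the spectrum does not supply, namely that a set of vectors lies in a small subspace.

\begin{lem}\label{lem:upper}
If $U$ lies in a subspace $W$, then
\[
p(U,1)\le(9/8)^{\dim W/4}\Big(\sum_{x\in U}e^{-\norm{x}^2/6}\Big)^{1/2}.
\]
\end{lem}
\begin{proof}
We may take $Z$ standard Gaussian on $W$. Let $D=\dim W$. On the error event, the sum $\Sigma=\sum_{x\in U}\exp(\frac23\langle Z,x\rangle-\frac13\norm{x}^2)$ is at least $1$. By the Cauchy--Schwarz inequality,
\[
p(U,1)^2\le\big(\E\sqrt\Sigma\big)^2
\le\E\big[e^{\norm{Z}^2/6}\big]\,\E\big[\Sigma e^{-\norm{Z}^2/6}\big]
=\Big(\frac32\Big)^{D/2}\Big(\frac34\Big)^{D/2}\sum_{x\in U}e^{-\norm{x}^2/6}.\qedhere
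\]
\end{proof}

The second is the sphere lower bound \cite{TVZ}, applied to each block. Write $\Esp(u)=(u-1-\log u)/2$, which is increasing for $u\ge1$.

\begin{lem}\label{lem:lower}
Fix $u>1$. If $\Lambda$ contains a direct sum of $K$ lattices of dimension $d$, each of determinant at most $(2\pi e u\sigma^2)^{d/2}$, then as $d\to\infty$,
\[
1-P_e(\Lambda,\sigma^2)\le\exp\big(-Ke^{-d(\Esp(u)+o(1))}\big).
\]
\end{lem}
\begin{proof}
The Voronoi cell of a summand has no more Gaussian measure than the centered ball of the same volume. That ball has squared radius at most $(u+o(1))\sigma^2d$. By Cram\'er's theorem for the $\chi^2$ distribution, each summand is decoded incorrectly with probability at least $e^{-d(\Esp(u)+o(1))}$. These events are independent.
\end{proof}

The third supplies the base lattice.

\begin{lem}\label{lem:base}
Let $d$ be sufficiently large, let $\Delta\ge1$, and fix at most four numbers $b>0$. There is a lattice $L\subset\R^d$ of determinant $\Delta$ and minimum distance at least $1$ such that, for each of these $b$,
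\[
\sum_{y\in L\setminus\{0\}}e^{-b\norm{y}^2}\le5(\pi/b)^{d/2}/\Delta .
\]
\end{lem}
\begin{proof}
Siegel's theorem \cite{Sie} gives, for $d\ge2$, a random lattice of determinant $\Delta$ with $\E\sum_{y\ne0}\phi(y)=\Delta^{-1}\int\phi$ for every measurable $\phi\ge0$. By Markov's inequality, each displayed bound fails with probability at most $1/5$. The minimum distance is below $1$ with probability at most the volume of the unit ball, which tends to $0$.
\end{proof}

\section{Applications of the General Bounds}
A \emph{random homomorphism} from $L$ to a finite $\F_q$-vector space assigns independent uniform values to a basis of $L$. Its value at any $y\notin qL$ is uniform.

\subsection{Equal Distance Spectra}
For the following pair, the plain union bound locates the threshold of one lattice, while the other lattice tolerates $32/27$ times that variance.

\begin{thm}[Isospectral Separation]\label{thm:one}
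For every $\varepsilon>0$ there are isospectral lattices $A$ and $B$ with
\[
P_e(A,1)\le\varepsilon,\qquad
\mathrm{UB}\big(B,\tfrac{27}{32}\big)\le\varepsilon,\qquad
P_e\big(B,\tfrac{27}{32}(1+\varepsilon)\big)\ge1-\varepsilon .
\]
\end{thm}
\begin{proof}
Fix $0<\eta\le1/50$ with $e^{4\eta}\le1+\varepsilon$, and an integer $r\ge1/\eta$. Let
\[
\gamma=\Esp(2)=\tfrac12\log(e/2)=0.1534\ldots
\]
For large $d$, choose a prime $q$ (by Bertrand's postulate) and a determinant $\Delta$ according to
\begin{equation}\label{eq:par}
e^{\gamma d/r}\le q\le2e^{\gamma d/r},\qquad \Delta=(27\pi/4)^{d/2}e^{\eta d}.
\end{equation}
Appendix~\ref{app:one} shows that a lattice $L$ of determinant $\Delta$ and maps $v_1,\dots,v_r$ can be chosen so that
\begin{equation}\label{eq:good}
P_e(A_r,1)=O(e^{-\eta d/2}),\qquad \mathrm{UB}\big(A_r,\tfrac{27}{32}\big)=O(e^{-\eta d/2}).
\end{equation}
By Lemma~\ref{lem:pair}, $B_r$ has the same union bound. It also contains at least $e^{\gamma d}$ orthogonal $d$-dimensional lattices of determinant at most
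\[
q^r\Delta\le2^r\big(27\pi e^{1+2\eta}/8\big)^{d/2}\le(2\pi e u\sigma^2)^{d/2},
\qquad u=2e^{-\eta},\quad\sigma^2=\tfrac{27}{32}e^{4\eta},
\]
once $d$ is large. Since $\Esp(u)<\gamma$, Lemma~\ref{lem:lower} gives $P_e(B_r,\sigma^2)\to1$. Take $A=A_r$ and $B=B_r$ with $d$ large.
\end{proof}

\subsection{Equal Spectra of Higher Order}
One might hope to do better by recording the angles between lattice vectors as well as their lengths. The spectrum of order $g$ determines, for example, the first $g$ terms of the inclusion--exclusion expansion of $P_e$. It still does not determine the threshold.

\begin{thm}[Separation at Order $g$]\label{thm:two}
Let $g\ge1$ and
\[
c_g=\exp\Big(-\frac1{11(g+1)(g+2)}\Big).
\]
For every $\varepsilon>0$ there are lattices $A$ and $B$ with the same spectrum of order $g$ such that
\[
P_e(A,1)\le\varepsilon,\qquad P_e\big(B,c_g(1+\varepsilon)\big)\ge1-\varepsilon .
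\]
\end{thm}
\begin{proof}
The lattices are direct sums of copies of those in Lemma~\ref{lem:order}. The estimates are given in appendix~\ref{app:two}.
\end{proof}

\section{Gap to Capacity over the AWGN Channel}
The pairs above are sparse. Adding a common summand raises their density to the Poltyrev limit and keeps the separation.

\begin{thm}[Gap to Capacity]\label{thm:main}
There are isospectral lattices $\Lambda_n,\Lambda_n'\subset\R^n$ of determinant $(2\pi e)^{n/2}$, defined for all sufficiently large $n$, such that
\begin{align*}
P_e(\Lambda_n,\sigma^2)&\to0\quad\text{for every }\sigma^2<1,\\
P_e(\Lambda_n',\sigma^2)&\to
\begin{cases}0,&\sigma^2\le27/32,\\ 1,&\sigma^2>27/32.\end{cases}
\end{align*}
For each fixed $g$ there are also two sequences with this determinant and equal spectra of order $g$, such that the first achieves capacity and the error probability of the second tends to $1$ for every $\sigma^2>c_g$.
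\end{thm}
\begin{proof}
Let $A^{(j)},B^{(j)}$ be given by Theorem~\ref{thm:one} with $\varepsilon=1/j$, and let $D_j$ be their dimension. Choose $j=j(n)\to\infty$ so slowly that $D_j+|\log\det A^{(j)}|=o(n)$.

By \cite{Pol} there are lattices $\Gamma_m\subset\R^m$ of determinant $(2\pi e)^{m/2}$ with $P_e(\Gamma_m,\sigma^2)\to0$ for every $\sigma^2<1$. Set
\[
\Lambda_n=A^{(j)}\oplus\lambda_n\Gamma_{n-D_j},\qquad
\Lambda_n'=B^{(j)}\oplus\lambda_n\Gamma_{n-D_j},
\]
where the scalar $\lambda_n>0$ makes the determinant $(2\pi e)^{n/2}$. The choice of $j$ ensures that $\lambda_n\to1$. The common summand therefore has vanishing error probability for every $\sigma^2<1$. The stated limits follow from Theorem~\ref{thm:one}, from \eqref{eq:union}, and from monotonicity in $\sigma^2$. The second part follows from Theorem~\ref{thm:two} in the same way.
\end{proof}

\begin{cor}[Limit of Spectrum-Based Bounds]
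Let $\Phi(\Lambda,\sigma^2)$ be any upper bound on $P_e(\Lambda,\sigma^2)$ that is valid for all lattices and depends on $\Lambda$ only through its distance spectrum. Along the capacity-achieving sequence $\Lambda_n$ above,
\[
\liminf_{n\to\infty}\Phi(\Lambda_n,\sigma^2)\ge1\qquad\text{for every }\sigma^2>27/32 .
\]
Moreover, for each fixed $g$, no condition on the spectra of order $g$ is both necessary and sufficient for a lattice sequence to achieve capacity.
\end{cor}
\begin{proof}
We have $\Phi(\Lambda_n,\sigma^2)=\Phi(\Lambda_n',\sigma^2)\ge P_e(\Lambda_n',\sigma^2)$. The last claim follows from the second part of Theorem~\ref{thm:main}.
\end{proof}

In particular, any function of the spectrum that replaces $\nu[n]$ in \cite{DF} as an upper bound on the gap must, on $\Lambda_n$, asymptotically report at least $\frac12\log\frac{32}{27}\approx0.085$ nats per dimension. The true gap is zero.

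Two limitations remain. First, we do not determine the largest threshold ratio of isospectral sequences. Theorem~\ref{thm:main} shows that it is at least $32/27$, and the inequality $\mathrm{UB}(\Lambda,\sigma^2/4)\le P_e(\Lambda,\sigma^2)/(1-P_e(\Lambda,\sigma^2))$ of \cite{CDLP} shows that it is at most $4$. Second, our lattices differ only in $o(n)$ dimensions. They give no separation of error exponents, and so leave aside the conjecture of \cite{DF} that its exponential bound is tight near capacity.

\appendix
\subsection{Completion of the Proof of Theorem~\ref{thm:one}}\label{app:one}
We prove \eqref{eq:good}. Throughout, $d$ is large and $C$ denotes constants depending only on $r$. The two estimates are proved together, by running one argument with each of the parameter sets
\[
\text{(I)}\quad(\rho,a,\kappa)=\big(\tfrac12,\tfrac16,(9/8)^{1/4}\big),\qquad\qquad
\text{(II)}\quad(\rho,a,\kappa)=\big(1,\tfrac4{27},1\big).
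\]
In both cases \eqref{eq:par} gives
\begin{equation}\label{eq:norm}
\kappa^d\big((\pi/a)^{d/2}/\Delta\big)^\rho=e^{-\rho\eta d}.
\end{equation}

\emph{1) Two cost functions.}
For $0\le i\le r$ let $a_i=a(1-(r-i)/d)$. Thus $a_i-a_{i-1}=a/d$ and $a_r=a$. For $U\subseteq L^{T^i}$, define a function on $L$ by
\[
\mu_{i,U}(y)=\sum_{x\in U:\ S(x)=y}e^{-a_i\norm{x}^2}.
\]
A \emph{cover} of $X\subseteq L^{T^i}$ is a finite family of pairs $(U,W)$ such that the sets $U$ have union $X$ and each $W$ is a real subspace containing $U$. Put
\[
F_i(X)=\inf\sum_{(U,W)}\kappa^{\dim W}\norm{\mu_{i,U}}_1^\rho,\qquad
H_i(X)=\inf\sum_{(U,W)}\kappa^{\dim W}\norm{\mu_{i,U}}_2^\rho .
\]
The first infimum is over all covers of $X$. The second is over covers in which every $W$ satisfies $S(W)=\R^d$. Both functions are monotone and subadditive in $X$. By Lemma~\ref{lem:upper}, $F_r(A_r\setminus\{0\})$ bounds $P_e(A_r,1)$ in case (I). In case (II) it bounds $\mathrm{UB}(A_r,27/32)$ by definition.

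Let $J\subseteq T$ be nonempty and $X_t\subseteq L^{T^{i-1}}$ for $t\in J$. Let $X$ consist of the vectors with $x_t\in X_t$ for $t\in J$ and $x_t=0$ otherwise. Then
\begin{align}
F_i(X)&\le\prod_{t\in J}F_{i-1}(X_t),\label{eq:p1}\\
H_i(X)&\le H_{i-1}(X_s)\prod_{t\in J\setminus\{s\}}F_{i-1}(X_t),\label{eq:p2}\\
F_i(X\cap\ker S)&\le\kappa^{-d}H_{i-1}(X_s)H_{i-1}(X_{s'})\prod_{t\in J\setminus\{s,s'\}}F_{i-1}(X_t),\label{eq:p3}
\end{align}
for any $s\in J$ and, in the last line, any $s'\in J\setminus\{s\}$. To see this, take products of covers. Since $a_i\ge a_{i-1}$, the function $\mu$ of a product set is at most the convolution of the functions of its factors. Now use $\norm{\mu*\mu'}_k\le\norm{\mu}_k\norm{\mu'}_1$ for $k=1,2,\infty$, together with $\norm{\mu*\mu'}_\infty\le\norm{\mu}_2\norm{\mu'}_2$. In \eqref{eq:p3}, only the value of the convolution at $0$ is needed. There $S$ maps each product subspace onto $\R^d$, so intersecting with $\ker S$ lowers its dimension by exactly $d$.

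The checks in \eqref{eq:AB} do not see a component whose block sum is zero, so such vectors are tracked separately. Define
\[
V_i=\{x\in A_i:S(x)\ne0\},\qquad N_i=\{x\in A_i\setminus\{0\}:S(x)=0\},
\]
\[
f_i=F_i(V_i),\qquad h_i=H_i(V_i),\qquad z_i=F_i(N_i),\qquad w_i=f_i+z_i .
\]
Since $F_i(A_i\setminus\{0\})\le w_i$, it suffices to achieve $w_r\le Ce^{-\eta d/2}$ in both cases.

\emph{2) Choice of $L$.}
Apply Lemma~\ref{lem:base} with $b=a_0$ and $b=2a_0$, for both parameter sets. Use the cover consisting of $(L\setminus\{0\},\R^d)$ alone. Since $(a/a_0)^{d/2}\le C$ and $\rho\ge1/2$, equation \eqref{eq:norm} yields
\begin{equation}\label{eq:start}
f_0\le Ce^{-\eta d/2},\qquad \kappa^{-d}h_0^2\le C2^{-d/4},\qquad z_0=0 .
\end{equation}

\emph{3) Choice of $v_i$.}
Suppose that $v_1,\dots,v_{i-1}$ are fixed, and let $v_i$ be random. Let $Y_i$ be the set of vectors in $V_i$ having exactly one nonzero component, located at some $t\ne1$. By \eqref{eq:AB}, that component is an element $x\in V_{i-1}$ with $v_i(S(x))=0$.

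If $S(x)\notin qL$, this condition holds with probability $q^{-2}$. Suppose instead that $S(x)\in qL\setminus\{0\}$. Every nonzero block of $x$ has norm at least $1$, so $\norm{x}^2$ is at least the sum of the norms of the blocks. Hence $\norm{x}^2\ge\norm{S(x)}\ge q$, and
\[
e^{-(a_i-a_{i-1})\norm{x}^2}\le e^{-aq/d}\le q^{-2},
\]
because $q$ is exponential in $d$.

Take a pair $(U,W)$ from a cover of $V_{i-1}$. For $t\ne1$, let $U^t$ be the part of $Y_i$ whose $t$-th component lies in $U$. It is contained in a copy of $W$. The two cases above show that
\[
\E\big[\mu_{i,U^t}(y)^k\big]\le q^{-2}\mu_{i-1,U}(y)^k\qquad(y\in L,\ k=1,2).
\]
Sum over $y$ and apply Jensen's inequality. Then sum over the cover and over the $q$ values of $t$, and take the infimum over covers. This gives
\[
\E F_i(Y_i)\le q^{1-2\rho}f_{i-1}\le f_{i-1},\qquad
\E H_i(Y_i)\le q^{1-\rho}h_{i-1}\le\sqrt q\,h_{i-1}.
\]
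By Markov's inequality we can fix one $v_i$ for which, with both parameter sets,
\begin{equation}\label{eq:thin}
F_i(Y_i)\le5f_{i-1},\qquad H_i(Y_i)\le5\sqrt q\,h_{i-1}.
\end{equation}

\emph{4) The recursion.}
Write $m=q+1$ and $w=w_{i-1}$, and assume that $m^2w\le1$. Then
\[
(1+w)^m\le2,\qquad(1+w)^m-1\le2mw,\qquad\sum_{j\ge2}\binom mjw^j\le(mw)^2\le w .
\]
A vector of $V_i$ either has its only nonzero component at $t=1$, or lies in $Y_i$, or has at least two nonzero components. In the last case one of its components lies in $V_{i-1}$. By \eqref{eq:p1}, \eqref{eq:p2} and \eqref{eq:thin},
\begin{align}
f_i&\le f_{i-1}+5f_{i-1}+w\le7w_{i-1},\label{eq:r1}\\
h_i&\le\big(1+5\sqrt q+2m^2w\big)h_{i-1}\le8\sqrt q\,h_{i-1}.\label{eq:r2}
\end{align}
A vector of $N_i$ has either a component in $N_{i-1}$ or at least two components in $V_{i-1}$. By \eqref{eq:p1} and \eqref{eq:p3},
\begin{equation}\label{eq:r3}
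z_i\le(1+w)^m\Big(mz_{i-1}+\binom m2\kappa^{-d}h_{i-1}^2\Big)\le2mz_{i-1}+m^2\kappa^{-d}h_{i-1}^2 .
\end{equation}

\emph{5) Induction.}
We claim that for $0\le i\le r$,
\[
\kappa^{-d}h_i^2\le Cq^i2^{-d/4},\qquad z_i\le Cq^{i+1}2^{-d/4},\qquad w_i\le Ce^{-\eta d/2}.
\]
For $i=0$ this is \eqref{eq:start}. Assume it for $i-1$. Since $2\gamma/r<\eta/2$, we have $m^2w_{i-1}\to0$, so the recursion applies. The first two bounds follow from \eqref{eq:r2} and \eqref{eq:r3}. For the third, $r\ge50$ gives
\[
\tfrac14\log2-\gamma-\gamma/r>0.016>\eta/2 .
\]
Hence $z_i\le Cq^{r+1}2^{-d/4}\le Ce^{-\eta d/2}$, and \eqref{eq:r1} completes the step. The case $i=r$ proves \eqref{eq:good}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}
We may assume $\varepsilon<1/2$. Here $d\to\infty$, and all constants depend only on $g$. Put
\[
\ell=g+1,\qquad\theta=\frac1{22\,\ell(\ell+1)},\qquad
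E_0=\Esp(3/2)=\tfrac14\log\frac{4e}9=0.0472\ldots
\]
Then $c_g=e^{-2\theta}$ and $(\ell^2+\ell)\theta=1/22<E_0$. Choose a prime $q\in[e^{\theta d},2e^{\theta d}]$. Take $L$ from Lemma~\ref{lem:base} with $\Delta=(3\pi e)^{d/2}q^{-\ell}$ and $b=1/6$. Writing $\nu(U)=\sum_{y\in U\setminus\{0\}}e^{-\norm{y}^2/6}$, we have
\[
f:=(9/8)^{d/4}\nu(L)^{1/2}\le\sqrt5\,q^{\ell/2}e^{-dE_0}.
\]
There are $\Theta(q^{\ell^2-j^2})$ matrices of corank $j$, and $|\omega_j|=\Theta(q^{j(j+1)/2})$. Such matrices therefore occupy $\Theta(q^{\ell^2-j(j-1)/2})$ places in their list, and the common length of the lists is $K=\Theta(q^{\ell^2})$.

Let $v:L\to\F_q^\ell$ be random, and write $\Lambda_\pm=\Lambda(\mathcal P_\pm,v)$. The vectors supported on a block with matrix $P$ form the lattice $L_P=\{y\in L:Pv(y)=0\}$.

\emph{1) The lattice $\Lambda_+$.}
Since $L$ has minimum distance at least $1$, we have $\nu(qL)\le e^{-(q^2-1)/6}\nu(L)\le q^{-\ell}\nu(L)$. If $P$ has corank $j$, each $y\notin qL$ belongs to $L_P$ with probability $q^{j-\ell}$. Thus $\E\,\nu(L_P)\le2q^{j-\ell}\nu(L)$. Lemma~\ref{lem:upper} and Jensen's inequality give
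\[
\E\,P_e(L_P,1)\le\sqrt2\,q^{(j-\ell)/2}f\le Cq^{j/2}e^{-dE_0}.
\]
For even $j$ we have $j/2\le j(j-1)/2$. Summing over $\mathcal P_+$, we can therefore fix $v$ so that vectors with one nonzero block contribute at most $CKe^{-dE_0}$ to $P_e(\Lambda_+,1)$.

Next apply Lemma~\ref{lem:upper} separately to each support of two or more blocks. Since $Kf\to0$, these supports contribute at most
\[
\sum_{k\ge2}\binom Kkf^k\le(Kf)^2\le CKe^{-dE_0}\cdot q^{\ell^2+\ell}e^{-dE_0}=o(Ke^{-dE_0}).
\]
Hence $P_e(\Lambda_+,1)\le CKe^{-dE_0}$.

\emph{2) The lattice $\Lambda_-$.}
Every matrix in $\mathcal P_-$ is singular. So $\Lambda_-$ contains a direct sum of $K$ lattices $L_P$, each of determinant at most
\[
q^{\ell-1}\Delta\le(3\pi e\,c_g)^{d/2}=(2\pi eu\sigma^2)^{d/2},\qquad
u=\frac3{2(1+\varepsilon)},\quad\sigma^2=c_g(1+\varepsilon).
\]
Here $1<u<3/2$, so $\Esp(u)<E_0$.

\emph{3) Taking copies.}
Fix $E_1$ with $\max\{\Esp(u),\ell^2\theta\}<E_1<E_0$, and let $N=\lceil e^{dE_1}/K\rceil$. For large $d$ we have $e^{dE_1}\le NK\le2e^{dE_1}$. Let $A$ and $B$ be the direct sums of $N$ copies of $\Lambda_+$ and of $\Lambda_-$. They have the same spectrum of order $g$ by Lemma~\ref{lem:order}. The first step gives $P_e(A,1)\le Ce^{-d(E_0-E_1)}\to0$. The second step and Lemma~\ref{lem:lower} give $P_e(B,\sigma^2)\to1$. \hfill$\square$

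\end{document}
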